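# The Monge problem for multi-marginal optimal transport with $L^1$ and other norm costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plan in multi-marginal optimal transport (MMOT) is a measure on an $l$-fold product space, whereas a Monge solution is described by $l-1$ maps. For two marginals and a cost given by a norm, Monge solutions are known to exist when the first marginal is absolutely continuous. We determine when this remains true for $l\ge3$ marginals and the sum of all pairwise distances. In $\mathbb R^d$ with $d\ge2$, every choice of compactly supported absolutely continuous marginals admits a Monge solution if and only if $l=3$ and the unit ball is a Hanner polytope. In that case the maps can be chosen invertible. Thus existence holds for three marginals with $L^1$ cost, but can fail for four marginals with $L^1$ cost and for three marginals with Euclidean cost. In every negative case there are smooth densities whose unique optimal plan has infinitely many branches over the first variable, and Hölder densities whose unique optimal plan gives zero mass to every graph over that variable. We extend the classification to all connected weighted interaction graphs.

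## 1. Introduction

Multi-marginal optimal transport asks for the cheapest coupling of $l$ probability measures. Gangbo and Święch [12] proved that, for the cost $\sum_{i<j}|x_i-x_j|^2$ and absolutely continuous marginals, the optimal plan is a Monge solution, that is, a graph over the first variable. An unknown of dimension $ld$ is thereby replaced by maps on $\mathbb R^d$. This structure is now known for submodular costs on the line [5], for costs twisted on splitting sets [17], for quadratic costs on many interaction graphs [21], and for $p$-Wasserstein barycenters with $p>1$ [1, 3]. It can fail for the repulsive harmonic cost [13], for cyclic quadratic costs [20] and, according to a recent preprint, for the Coulomb cost [19].

In dimension two or more, however, these results do not cover Monge's original cost, the distance itself. Optimal plans for this cost need not be unique, so twist conditions do not apply. For two marginals, existence was established through a long series of works [23, 10, 4, 24, 2], and for arbitrary norms by Champion and De Pascale [8]. For more marginals, Chen, Chen, Luo, Jin and Wu [9] studied the sum of pairwise $L^1$ distances numerically. They worked out Sinkhorn iterations of linear complexity for three marginals in the plane and for any number of marginals on the line, and applied them to the matching of three images. This raises the question of whether an optimal matching by maps exists at all. For three marginals their problem is a Wasserstein median problem [6], which corresponds to the case $p=1$ left aside in [3].

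In this work, we answer the question for every norm, every dimension and every number of marginals. Table 1 gives the result for the cost $\sum_{i<j}\|x_i-x_j\|$, and Theorem 2.1 covers general interaction graphs. The exceptional norms are those built from the real line by $\ell^1$ and $\ell^\infty$ sums. In particular, for three marginals and $d\ge2$, the $\ell^q$ norm has the existence property exactly when $q\in\{1,\infty\}$.

| | $l=2$ | $l=3$ | $l\ge4$ |
|---|---|---|---|
| $d=1$ | yes (classical) | yes (classical) | yes (classical) |
| $d\ge2$, Hanner unit ball | yes [2, 8] | **yes** | **no** |
| $d\ge2$, any other norm | yes [8] | **no** | **no** |

*Table 1. Does every choice of compactly supported absolutely continuous marginals admit a Monge solution? The bold entries are proved here.*

For existence, we route the transport through a median measure, which may be singular. We show that the information lost on arriving at its singular part can be stored in an auxiliary variable and recovered on leaving. For non-existence, we show that every other norm has a triangle that is forced to move by homotheties, and that a rectangle plays a similar role for four marginals. Optimal plans then correspond to joint laws with prescribed two-dimensional marginals around a cycle, and such laws can be forced to branch.

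Section 2 states the main theorem and the two results on which it relies. Section 3 treats three marginals. Section 4 passes to four marginals and then to general graphs. Section 5 gives explicit examples with uniform measures on triangles, and Section 6 concludes.

## 2. Multi-marginal optimal transport and the Monge problem

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $B$, and let $l\ge2$. Given weights $w_{ij}\ge0$, consider the cost

$$c(x_1,\dots,x_l)=\sum_{i<j}w_{ij}\|x_i-x_j\|. \tag{2.1}$$

The *interaction graph* $G$ has vertices $1,\dots,l$ and an edge $ij$ whenever $w_{ij}>0$. The cost of [9] corresponds to the $\ell^1$ norm and $w_{ij}=1$.

All marginals in this paper are compactly supported Borel probability measures. Absolute continuity and singularity refer to Lebesgue measure. A *plan* for $\mu_1,\dots,\mu_l$ is the law of a random vector $X=(X_1,\dots,X_l)$ with $X_i\sim\mu_i$. It is *optimal* if it minimizes $\mathbb E\,c(X)$. Optimal plans exist by compactness. For two marginals and unit weight, the minimum is denoted by $W_1(\mu_1,\mu_2)$.

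A plan is a *graph over $x_i$* if $X$ is a function of $X_i$. Here and below, functions are Borel, and relations between random variables hold almost surely. A *Monge solution* is an optimal plan that is a graph over $x_1$.

The ball $B$ is a *Hanner polytope* if the normed space is linearly isometric to one obtained from copies of $\mathbb R$ by repeatedly forming direct sums with the norm $\|x\|+\|y\|$ or $\max(\|x\|,\|y\|)$.

**Theorem 2.1.** *Let $G$ be connected, and consider the following conditions.*

- *(H1) $d=1$.*
- *(H2) $G$ is a tree.*
- *(H3) $B$ is a Hanner polytope and $G$ has no cycle of length at least four, with or without chords.*

**(A)** *If one of these conditions holds, then any compactly supported marginals admit an optimal plan that is a graph over $x_i$ simultaneously for all $i$ such that $\mu_i$ is absolutely continuous.*

**(B)** *If none of them holds, then each of the following occurs for suitable marginals, with a unique optimal plan.*

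1. *All densities are in $C_c^\infty$, and the conditional law of the plan given $x_1$ almost surely consists of exactly $k$ atoms. Here $k\in\{2,3,\dots\}\cup\{\infty\}$ can be prescribed.*
2. *All densities are compactly supported and $\frac12$-Hölder, and the plan gives zero mass to the graph of every Borel map of $x_1$.*
3. *All densities are in $C_c^\infty$, and the plan is a graph over none of the variables.*

The proof uses two published theorems.

**Theorem 2.2** (Champion and De Pascale [8]). *Let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$, with $\mu$ absolutely continuous. For every norm there is a Borel map $P$ with $P_\#\mu=\nu$ and $\int\|x-P(x)\|\,d\mu=W_1(\mu,\nu)$.*

**Theorem 2.3** (Hanner [15], Hansen and Lima [16]). *The ball $B$ is a Hanner polytope if and only if any three pairwise intersecting closed balls have a common point.*

A *median* of $x_1,x_2,x_3$ is a point $m$ such that

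$$\|x_i-m\|+\|m-x_j\|=\|x_i-x_j\|\qquad(i\ne j). \tag{2.2}$$

We use Theorem 2.3 in a well-known equivalent form: *$B$ is a Hanner polytope if and only if every triple of points has a median.*

To see the equivalence, let $\rho_i\ge0$ solve $\rho_i+\rho_j=\|x_i-x_j\|$. The balls with centers $x_i$ and radii $\rho_i$ meet pairwise, and their common points are exactly the medians. Conversely, let $m$ be a median, and suppose that the balls with radii $r_i$ meet pairwise. Then $(r_i-\rho_i)+(r_j-\rho_j)\ge0$ for $i\neq j$. If all $r_i\ge\rho_i$, then $m$ is a common point. If $r_i<\rho_i$ for some $i$, moving $m$ a distance $\rho_i-r_i$ towards $x_i$ gives one.

## 3. The Monge problem for three marginals

In this section we prove Theorem 2.1 when $G$ is a triangle. The lemmas are stated in the generality needed in Section 4.

### 3.1. Invertible transport between two measures

We first show that transport onto a singular measure can be given atomless fibers. The proof records information in the position of an intermediate point. It uses a function that takes every value on every interval, in the manner of Conway's base 13 function.

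**Lemma 3.1.** *Let $\mu$ be absolutely continuous and $\nu$ singular. There is an optimal pair $(X,Y)$ for $W_1(\mu,\nu)$ such that $Y$ is a function of $X$ and the conditional law of $X$ given $Y$ is atomless.*

*Proof.* Let $(X_0,Y_0)$ be any optimal pair, and let $U_0$ be independent of it and uniform on $[0,1]$. Since $\mu$ and $\nu$ are mutually singular, $X_0\ne Y_0$. By Fubini's theorem, there is a linear functional $f$ with $f(X_0)\ne f(Y_0)$ almost surely.

Enumerate the nonempty open intervals with rational endpoints as $I_1,I_2,\dots$. Choose pairwise disjoint Cantor sets $K_n\subset I_n$. This can be done inductively, because a finite union of Cantor sets is closed and nowhere dense. Fix Borel isomorphisms $\kappa_n:\mathbb R^d\times[0,1]\to K_n$. Define

$$D(z)=\kappa_n^{-1}(f(z))\quad\text{if } f(z)\in K_n,$$

and let $D(z)=0$ if $f(z)$ lies in no $K_n$.

Let $n$ be the first index for which $I_n$ lies between $f(X_0)$ and $f(Y_0)$. Let $Z$ be the point of the segment $[X_0,Y_0]$ with $f(Z)=\kappa_n(Y_0,U_0)$. Then $Z$ is a bounded random vector and $D(Z)=(Y_0,U_0)$.

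Theorem 2.2 gives an optimal map $P$ from $\mu$ to the law of $Z$. Take $X\sim\mu$ and put $(Y,U)=D(P(X))$. The triple $(P(X),Y,U)$ has the same law as $(Z,Y_0,U_0)$. Hence $Y\sim\nu$ and

$$\begin{aligned}\mathbb E\|X-Y\|&\le \mathbb E\|X-P(X)\|+\mathbb E\|P(X)-Y\|\\ &\le \mathbb E\|X_0-Z\|+\mathbb E\|Z-Y_0\|=W_1(\mu,\nu).\end{aligned}$$

Finally, $U$ is a function of $X$ that is uniform and independent of $Y$. The conditional law of $X$ given $Y$ therefore has no atoms. ∎

For a measure $\mu$, fix a Lebesgue-null Borel set $N_\mu$ outside which $\mu$ is absolutely continuous. Define the *lift* of $\mu$ to $\mathbb R^d\times[0,1]$ by

$$\hat\mu=\mu|_{N_\mu^c}\otimes\delta_0+\mu|_{N_\mu}\otimes\mathrm{Leb}_{[0,1]}. \tag{3.1}$$

After this lift, optimal transport becomes invertible.

**Proposition 3.2.** *For any compactly supported probability measures $\mu,\nu$, there are $(X,U)\sim\hat\mu$ and $(Y,U')\sim\hat\nu$, each a function of the other, with $\mathbb E\|X-Y\|=W_1(\mu,\nu)$.*

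*Proof.* **Step 1: a plan that is deterministic on both absolutely continuous parts.** The set $\mathcal O$ of optimal plans is compact and metrizable in the weak topology. For $\gamma\in\mathcal O$, put

$$v(\gamma)=\inf_{P}\int_{\{x\notin N_\mu\}}\|y-P(x)\|\,d\gamma(x,y),$$

where $P$ ranges over bounded Borel maps. Then $v(\gamma)=0$ exactly when $y$ is $\gamma$-almost everywhere a function of $x$ on $\{x\notin N_\mu\}$.

For fixed $P$ the integral is continuous on $\mathcal O$. Indeed, approximating $P$ and $\mathbf 1_{N_\mu^c}$ in $L^1(\mu)$ by uniformly bounded continuous functions approximates the integral uniformly in $\gamma$. Thus $v$ is upper semicontinuous, and $\{v=0\}$ is a $G_\delta$ set.

This set is also dense. Given $\gamma\in\mathcal O$, partition $\mathbb R^d$ into cubes $Q$ of side $h$. Using Theorem 2.2, replace the restriction of $\gamma$ to each $(Q\setminus N_\mu)\times\mathbb R^d$ by a measure on a graph, with the same marginals and no greater cost. The resulting plan $\gamma_h$ lies in $\mathcal O$ and satisfies $v(\gamma_h)=0$. The joint law of $y$ and the cube containing $x$ is unchanged, so $\gamma_h\to\gamma$ as $h\to0$.

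The same argument applies with $x$ and $y$ exchanged. By Baire's theorem, there is $\gamma\in\mathcal O$ under which $y$ is a function of $x$ on $\{x\notin N_\mu\}$ and $x$ is a function of $y$ on $\{y\notin N_\nu\}$.

**Step 2: atomless fibers over the singular parts.** Write

$$\gamma=\gamma_{aa}+\gamma_{as}+\gamma_{sa}+\gamma_{ss},$$

where the first index is $s$ when $x\in N_\mu$, the second is $s$ when $y\in N_\nu$, and $a$ denotes the complementary cases. By Step 1, $\gamma_{aa}$ is a graph in both directions. Moreover, the first marginals of $\gamma_{aa}$ and $\gamma_{as}$ are mutually singular, and so are the second marginals of $\gamma_{aa}$ and $\gamma_{sa}$.

Apply Lemma 3.1 to the normalized marginals of $\gamma_{as}$, if this piece is nonzero, and replace the piece accordingly. Do the same for $\gamma_{sa}$ with the variables exchanged. All four pieces keep their marginals, and the total plan stays optimal. Let $(X,Y)$ have this new law, let $R$ be independent and uniform on $[0,1]$, and set

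$$\Xi=\big(X,\;Y,\;R\,\mathbf 1_{\{X\in N_\mu,\;Y\in N_\nu\}}\big).$$

On $\{X\notin N_\mu\}$, the point $X$ determines which of the pieces $aa$ and $as$ is used, and then determines $\Xi$. On $\{X\in N_\mu\}$, the conditional law of $\Xi$ given $X$ is a mixture of two atomless laws, coming from the pieces $sa$ and $ss$. The symmetric statements hold for $Y$.

**Step 3: parametrization of the fibers.** Identify the state space of $\Xi$ with $\mathbb R$ by a Borel isomorphism, and let $F_x$ be the conditional distribution function of $\Xi$ given $X=x$. Put $U=F_X(\Xi)$ on $\{X\in N_\mu\}$ and $U=0$ elsewhere. On $\{X\in N_\mu\}$ the function $F_X$ is continuous, so $U$ is conditionally uniform and $\Xi$ is the conditional $U$-quantile. Hence $(X,U)\sim\hat\mu$, and $(X,U)$ and $\Xi$ are functions of each other. Define $U'$ in the same way from $Y$. ∎

**Corollary 3.3.** *Attach a compactly supported probability measure $\mu_v$ to each vertex $v$ of a finite tree. There are random vectors $X_v\sim\mu_v$ such that $\mathbb E\|X_u-X_v\|=W_1(\mu_u,\mu_v)$ on every edge $uv$, and such that the whole family is a function of $X_v$ whenever $\mu_v$ is absolutely continuous.*

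*Proof.* On each edge, Proposition 3.2 gives an almost everywhere invertible map between the two lifts. Sample from the lift at one vertex and propagate along the tree with these maps. This gives $(X_v,U_v)\sim\hat\mu_v$ with the required costs, and each of these pairs determines all the others. If $\mu_v$ is absolutely continuous, then $U_v=0$. ∎

### 3.2. Existence for Hanner norms

Let $B$ be a Hanner polytope and let $(X_1,X_2,X_3)$ be optimal. As in the theory of barycenters [7, 1], we introduce an intermediate measure.

The medians of a triple form a nonempty compact set, and the relation (2.2) is closed. A median can therefore be selected in a Borel way, for example as the lexicographically smallest one. Let $M$ be the selected median of $X_1,X_2,X_3$, and let $\nu$ be its law, which has compact support.

Apply Corollary 3.3 to the star with center $\nu$ and leaves $\mu_1,\mu_2,\mu_3$. The resulting vectors $X_1',X_2',X_3'$ satisfy

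$$\begin{aligned}\mathbb E\|X_i'-X_j'\|&\le W_1(\mu_i,\nu)+W_1(\nu,\mu_j)\\ &\le\mathbb E\|X_i-M\|+\mathbb E\|M-X_j\|=\mathbb E\|X_i-X_j\|.\end{aligned} \tag{3.2}$$

Their law is thus optimal, and it is a graph over every variable with an absolutely continuous marginal. This proves (A) for the triangle.

### 3.3. Rigid triangles

For $a\ne0$, let $F_a$ be the smallest face of $B$ containing $a/\|a\|$. Define

$$C(a)=[0,\infty)\,F_a,\qquad V(a)=\operatorname{span}C(a),$$

and let $C(0)=V(0)=\{0\}$. The face $F_a$ is compact, lies in a supporting hyperplane, and has $a/\|a\|$ in its relative interior [22, §18]. Together with the definition of a face, this gives:

- **(F1)** $C(a)$ is a closed convex cone containing no line, and on it the norm agrees with a linear functional.
- **(F2)** $C(a)$ is a neighborhood of $a$ in $V(a)$.
- **(F3)** If $b\in C(a)$, then $C(b)\subset C(a)$.
- **(F4)** If $\|y+z\|=\|y\|+\|z\|$, then $y,z\in C(y+z)$.

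For a configuration $a=(a_1,\dots,a_l)$, define the linear space

$$L(a)=\{y\in(\mathbb R^d)^l:\ y_i-y_j\in V(a_i-a_j)\text{ for every edge } ij\text{ of } G\}.$$

For suitable marginals near $a$, optimality amounts to a linear constraint.

**Lemma 3.4.** *Let $Y$ be a bounded random vector in $L(a)$, and let $\mu_i$ be the law of $a_i+\eta(Y_i-\mathbb EY_i)$. If $\eta>0$ is small enough, the optimal plans are exactly the laws of*

$$X'=a+\eta(Y'-\mathbb EY),$$

*where $Y'\in L(a)$ and each $Y_i'$ has the same law as $Y_i$.*

*Proof.* Every plan has this form if the condition $Y'\in L(a)$ is dropped. The difference $D_{ij}=X_i'-X_j'$ has mean $a_i-a_j$. By Jensen's inequality, $\mathbb E\,c(X')\ge c(a)$, with equality exactly when

$$\mathbb E\|D_{ij}\|=\|a_i-a_j\|\quad\text{on every edge.} \tag{3.3}$$

Suppose $Y'\in L(a)$. Since $\mathbb EY\in L(a)$, property (F2) gives $D_{ij}\in C(a_i-a_j)$ for small $\eta$. The required size of $\eta$ depends only on $a$ and the bound on $Y$. Then (F1) gives (3.3). Taking $Y'=Y$ shows that the optimal cost is $c(a)$.

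Conversely, assume (3.3). For any event $A$,

$$\|\mathbb E[D_{ij}\mathbf 1_A]\|+\|\mathbb E[D_{ij}\mathbf 1_{A^c}]\|\le\|a_i-a_j\|.$$

The two vectors on the left sum to $a_i-a_j$, so equality holds. By (F4), $\mathbb E[D_{ij}\mathbf 1_A]\in V(a_i-a_j)$. As $A$ is arbitrary, $D_{ij}\in V(a_i-a_j)$ almost surely. Hence $Y'\in L(a)$. ∎

The next lemma supplies the configuration. Its extreme ray argument is close to Lima's treatment of intersection properties of balls [18].

**Lemma 3.5.** *Let $G$ be a triangle, and suppose that $B$ is not a Hanner polytope. There are affinely independent points $a_1=0,a_2,a_3$ such that*

$$L(a)=\{(y+\lambda a_1,\;y+\lambda a_2,\;y+\lambda a_3):\ y\in\mathbb R^d,\ \lambda\in\mathbb R\}.$$

*Proof.* Choose a triple $x=(0,x_2,x_3)$ with no median, and consider

$$\mathcal K=\{a=(0,a_2,a_3):\ a_i-a_j\in C(x_i-x_j)\text{ for } i<j\}.$$

This is a closed convex cone containing no line. Define

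$$\delta(a)=\min_m\sum_{i=1}^3\|a_i-m\|-\frac12\sum_{i<j}\|a_i-a_j\|.$$

By the triangle inequality, $\delta\ge0$, and $\delta(a)=0$ exactly when $a$ has a median. The first term is subadditive. The second is additive on $\mathcal K$ by (F1). Thus $\delta$ is subadditive on $\mathcal K$.

The point $x\in\mathcal K$ is a finite sum of vectors on extreme rays of $\mathcal K$ [22, Theorem 18.5]. Since $\delta(x)>0$, some vector $a$ on an extreme ray has $\delta(a)>0$. Its three points are affinely independent, because a collinear triple has a median.

Let $y\in L(a)$ with $y_1=0$. By (F2) and (F3), $a\pm\varepsilon y\in\mathcal K$ for small $\varepsilon>0$. Extremality forces $y$ to be a multiple of $a$. Since $L(a)$ contains $a$ and all triples of the form $(y,y,y)$, the description follows. ∎

Choose linear coordinates on $\mathbb R^d=\mathbb R^2\times\mathbb R^{d-2}$ in which $a_2$ and $a_3$ are the first two basis vectors. Write $y=(t_1,t_2,z)$ and $t_3=t_1+t_2+\lambda$. Then $L(a)$ is parametrized bijectively by $(t,z)\in\mathbb R^3\times\mathbb R^{d-2}$ through

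$$y_1=(t_1,t_2,z),\qquad y_2=(t_3-t_2,\,t_2,\,z),\qquad y_3=(t_1,\,t_3-t_1,\,z). \tag{3.4}$$

Each $y_i$ is an invertible linear image of $(t_i,t_{i+1},z)$, with indices modulo 3. When $d=2$, the variable $z$ is absent.

### 3.4. Non-existence for the other norms

We are led to joint laws with overlapping marginals, a subject studied by Vorob'ev [25] and, within optimal transport, by Gladkov, Kolesnikov and Zimin [14].

For a random vector $(T,Z)\in\mathbb R^n\times\mathbb R^{d-2}$, call $(T_i,T_{i+1},Z)$ its *$i$-th projection*, with indices modulo $n$. Call $(T,Z)$ *determined* if no other law has the same laws of the $n$ projections. We certify this property by a nonnegative sum of functions of the projections, in the spirit of the additive sets of [11].

**Lemma 3.6.** *Let $n\in\{3,4\}$ and $d\ge2$. For each of the following properties there is a bounded determined vector $(T,Z)$ with that property.*

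1. *All projections have $C_c^\infty$ densities, and the conditional law given the first projection consists of exactly $k$ atoms, for a prescribed $k\in\{2,3,\dots\}\cup\{\infty\}$.*
2. *All projections have $\frac12$-Hölder densities, and the conditional law given the first projection is atomless.*
3. *All projections have $C_c^\infty$ densities, and $(T,Z)$ is a function of none of them.*

*Proof.* Fix a probability density $\sigma\in C_c^\infty(0,1)$. We will choose a Borel function $g:[0,1]\to[0,1]$ and a variable $T_3$ with density $\beta$ on $[0,1]$, such that $S=g(T_3)$ has density $\sigma$. Let $T_1$ have density $\sigma$, let $Z$ have a $C_c^\infty$ density, and take $T_1,T_3,Z$ independent. Set

$$T_2=S-T_1,\qquad T_4=S+T_1,$$

omitting $T_4$ when $n=3$.

**The vector is determined.** Define

$$q_3(t)=(g(t_3)-t_1-t_2)^2,\qquad q_4(t)=q_3(t)+(g(t_3)+t_1-t_4)^2. \tag{3.5}$$

On expansion, $q_n$ is a sum of functions of cyclically consecutive pairs $(t_i,t_{i+1})$. For $n=4$ this holds because the two terms in $t_1g(t_3)$ cancel and no term involves both $t_2$ and $t_4$.

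If the projections of $(T',Z')$ have the same laws as those of $(T,Z)$, then $\mathbb E\,q_n(T')=\mathbb E\,q_n(T)=0$. Hence $T_1'=g(T_3')-T_2'$ and, when $n=4$, $T_4'=g(T_3')+T_1'$. Both vectors are thus the same function of their second projection, and they have the same law.

**The densities.** The pairs $(T_1,T_2)$ and $(T_4,T_1)$ are invertible linear images of $(T_1,S)$, so they have $C_c^\infty$ densities. The pairs containing $T_3$ have densities

$$\beta(t_3)\sigma(t_1),\qquad \beta(t_3)\sigma(g(t_3)-t_2),\qquad \beta(t_3)\sigma(t_4-g(t_3)). \tag{3.6}$$

The first projection carries the same information as $(T_1,S,Z)$. It fixes every coordinate except $T_3$, whose conditional law is its law given $S$. It remains to choose $g$ and $\beta$.

**Property 1.** Let $J$ be independent of $S\sim\sigma$, with probabilities $p_j$ proportional to $2^{-j^2}$ on the integers $1\le j\le k$. Put $T_3=2^{-J}(1+S)$, and let $g(t)=2^jt-1$ on $(2^{-j},2^{1-j}]$ for $j\geq1$, with $g(0)=0$. Then

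$$\beta(t)=\sum_j p_j2^j\sigma(2^jt-1).$$

Each density in (3.6) is a series of smooth functions whose $j$-th term has $C^r$ norm $O(2^{j(r+1)-j^2})$. These densities are therefore smooth. Given $S$, the variable $T_3$ takes exactly $k$ values, each with positive probability.

**Property 2.** Let $(g,\tilde g):[0,1]\to[0,1]^2$ be Peano's curve from $(0,0)$ to $(1,1)$. For every $m$, it maps the $9^m$ consecutive intervals of length $9^{-m}$ onto the $9^m$ distinct triadic squares of side $3^{-m}$. It is thus $\frac12$-Hölder and carries Lebesgue measure to Lebesgue measure.

Take $\beta=\sigma\circ g$. This density vanishes near $0$ and $1$, so the densities (3.6), extended by zero, are $\frac12$-Hölder. The variable $S$ has density $\sigma$, and $\tilde g(T_3)$ is uniform and independent of $S$. Hence the law of $T_3$ given $S$ is atomless.

**Property 3.** Take the vector of Property 1 with $k=2$. Its coordinates $T_i$ lie in $(-1,2)$. For $r=0,\dots,n-1$, shift these coordinates cyclically by $r$ places and add $10r$ to each, leaving $Z$ unchanged. Mix the $n$ resulting laws with equal weights.

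Each coordinate $T_i$ now reveals a label $r$. Under any law with the same projections, consecutive coordinates have equal labels, so all labels agree. Given the label, the projections are those of a determined vector. The mixture is therefore determined. Every projection has two-point fibers on one of the $n$ components. ∎

Now let $G$ be a triangle and let $B$ not be a Hanner polytope. Insert the vectors of Lemma 3.6, with $n=3$, into (3.4), and apply Lemma 3.4. The marginals are invertible affine images of the three projections. The optimal plans correspond bijectively to the laws of $(T',Z')$ with these projections. So the optimal plan is unique, and Properties 1–3 give the three assertions of (B). For the second assertion, note that atomless conditional laws given $x_1$ force every graph over $x_1$ to have zero mass.

## 4. Various generalizations

We now treat four marginals, and then reduce an arbitrary connected graph to the cases already considered.

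### 4.1. Four-marginal generalization

Hanner norms have no rigid triangle, but they do have a rigid rectangle.

**Lemma 4.1.** *Let $B$ be a Hanner polytope and $d\ge2$. Let $G$ be the cycle $1234$, possibly with one or both diagonals. There are a configuration $a$ and linear coordinates in which $L(a)$ is parametrized bijectively by $(t,z)\in\mathbb R^4\times\mathbb R^{d-2}$ through*

$$y_1=(t_1,t_2,z),\quad y_2=(t_3,t_2,z),\quad y_3=(t_3,t_4,z),\quad y_4=(t_1,t_4,z). \tag{4.1}$$

*Proof.* Choose linearly independent vertices $e_1,e_2$ of $B$ and complete them to a basis. Then $V(\pm e_i)=\mathbb Re_i$ for $i=1,2$.

By (F4), a median of $0,e_1,\pm e_2$ belongs to $C(e_1)\cap C(\pm e_2)=\{0\}$. Such a median exists, so $\|e_1\mp e_2\|=2$. Applying (F4) again shows that both $V(e_1+e_2)$ and $V(e_1-e_2)$ contain $e_1$ and $e_2$.

Take $a=(0,\,e_1,\,e_1+e_2,\,e_2)$. The constraints of $L(a)$ on the four sides say exactly that $y$ has the form (4.1). The constraints on the diagonals then hold automatically. ∎

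Again, each $y_i$ is an invertible linear image of $(t_i,t_{i+1},z)$. Lemma 3.4 and the case $n=4$ of Lemma 3.6 give (B) for these graphs.

### 4.2. General interaction graphs

*Proof of Theorem 2.1 (A).* Under (H1), let $X_i=Q_i(U)$, where $Q_i$ is the quantile function of $\mu_i$ and $U$ is uniform on $[0,1]$. This classical coupling is optimal for every pair. If $\mu_i$ is absolutely continuous, then $U$ is a function of $X_i$.

Under (H2), apply Corollary 3.3.

Under (H3), every block of $G$ is an edge or a triangle, because a 2-connected graph with at least four vertices has a cycle of length at least four. Replace each triangle by a new vertex joined to its three corners. The resulting graph is a tree.

Take an optimal $X$, and attach to each new vertex the law of the selected median of its three corners. Apply Corollary 3.3 to this tree, and keep the vectors $X_1',\dots,X_l'$ at the original vertices. On an edge of a triangle, the expected distance does not increase, by (3.2). On any other edge $ij$ it equals $W_1(\mu_i,\mu_j)$. Hence the law of $X'$ is optimal, and it has the required graph property. ∎

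*Proof of Theorem 2.1 (B).* If (H1)–(H3) all fail, then $d\ge2$ and $G$ contains a cycle. Put $n=3$ if $B$ is not a Hanner polytope, and $n=4$ otherwise. In both cases $G$ has a cycle of length at least $n$.

Cut this cycle into $n$ nonempty consecutive paths, regarded as classes of vertices. Add the other vertices one at a time, each to a class containing one of its neighbors. We obtain a partition into connected classes $A_1,\dots,A_n$ in which cyclically consecutive classes are adjacent. Rotate the numbering so that $1\in A_1$.

Take the $n$-point configuration of Lemma 3.5 or Lemma 4.1, and place all vertices of $A_r$ at its $r$-th point. Call the resulting $l$-point configuration $a$. Since $V(0)=\{0\}$ and the classes are connected, every $y\in L(a)$ is constant on each class. The edges between classes impose exactly the constraints (3.4) or (4.1).

Thus $L(a)$ is parametrized bijectively by $(t,z)$, and for $i\in A_r$ the component $y_i$ is an invertible linear image of $(t_r,t_{r+1},z)$. Lemmas 3.4 and 3.6 give all three assertions, as at the end of Subsection 3.4. ∎

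## 5. Examples

The failure of existence does not require disconnected supports or oscillating densities. In both examples below, all weights equal 1 and all marginals are uniform on planar triangles. We write $x_1=(t_1,t_2)$, $s=t_1+t_2$ and $g(t)=1-|t-3|$.

### 5.1. Three triangles with Euclidean cost

Let $\mu_i$ be uniform on $\Delta_i$, where

$$\begin{aligned}\Delta_1&=\operatorname{conv}\{(0,0),(1,0),(0,1)\},\\ \Delta_2&=\operatorname{conv}\{(2,0),(4,0),(2,1)\},\\ \Delta_3&=\operatorname{conv}\{(0,2),(0,4),(1,2)\}.\end{aligned}$$

Sample $x_1\sim\mu_1$, and choose $\lambda=2$ or $\lambda=4-2s$ by a fair coin. Set

$$x_2=x_1+(\lambda,0),\qquad x_3=x_1+(0,\lambda).$$

The two branches preserve area and map $\Delta_1$ onto complementary halves of $\Delta_2$, and likewise of $\Delta_3$. So this is a plan.

Each difference $x_i-x_j$ has a constant direction. The plan therefore attains Jensen's lower bound, which equals $\frac73(2+\sqrt2)$. Every optimal plan must have the same three directions, and so has the form (3.4). Our plan satisfies $g(t_3)=t_1+t_2$, and the argument with $q_3$ in (3.5) shows that it is the only optimal plan. It sends almost every point of $\Delta_1$ to two different pairs, so no Monge solution exists.

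With the $L^1$ cost, the same marginals have the Monge solution

$$x_2=(2+2t_1,\;t_2),\qquad x_3=(t_1,\;2+2t_2).$$

Indeed, each difference stays in one closed quadrant, so Jensen's bound is attained.

### 5.2. Four triangles with $L^1$ cost

Now take

$$\begin{aligned}\Delta_1&=\operatorname{conv}\{(0,0),(1,0),(-1,2)\},&\Delta_2&=\operatorname{conv}\{(2,0),(4,0),(3,2)\},\\ \Delta_3&=\operatorname{conv}\{(2,3),(4,3),(3,5)\},&\Delta_4&=\operatorname{conv}\{(0,3),(1,5),(-1,3)\}.\end{aligned}$$

Sample $x_1$ uniformly from $\Delta_1$, and choose $t_3=2+s$ or $t_3=4-s$ by a fair coin. Put $t_4=3+s+t_1$ and

$$x_2=(t_3,t_2),\qquad x_3=(t_3,t_4),\qquad x_4=(t_1,t_4).$$

These affine maps preserve area, and checking the vertices shows that $x_i$ is uniform on $\Delta_i$.

The four centroids form an axis-parallel square of side 3, so Jensen's lower bound is 24. Each difference stays in one closed quadrant, and the plan attains this bound. Equality forces every optimal plan to have the form (4.1). The argument with $q_4$, with $t_4-3$ in place of $t_4$, then gives uniqueness. Again, almost every point of $\Delta_1$ is split in two.

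**Remark 5.1.** The splitting persists in the limit of the discrete problems considered in [9]. Round the four marginals to a grid with spacing $h$ and $N$ points, and take the entropy regularized optimal plan with parameter $\varepsilon$. Its transport cost is at most $24+O(h)+4\varepsilon\ln N$. By uniqueness, these plans converge weakly to the two-branch plan as $h\to0$ and $\varepsilon\ln N\to0$.

## 6. Conclusion

We have classified the norms and connected interaction graphs for which MMOT with pairwise distance cost has a Monge solution for all compactly supported absolutely continuous marginals. When all pairs interact, $d\ge2$ and $l\ge3$, this happens only for three marginals and a Hanner norm, which includes the three-image $L^1$ problem of [9]. In every negative case the unique optimal plan may need infinitely many graphs over the first variable, even for smooth densities.

Our existence proof gives Borel maps, with no regularity estimate and no algorithm. The counterexamples use specially chosen marginals, and we do not show that they persist under perturbation. Both questions remain open.
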